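# Resonant Capacities in Word-of-Mouth Advertising: Optimal Long-Run Profit Can Be Discontinuous on a Dense Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dipkaya, Batun and Çavdar study a firm that advertises at a high or a low level while customers share information on its fill rate through word-of-mouth (WoM). Under constant capacity, they characterize the optimal schedule in special cases. Their experiments suggest that, more generally, profit is concave in capacity and schedules eventually repeat. We construct an explicit market which shows that no general result of this kind is possible. In this market, customers give full weight to the latest fill rate, and our statements hold for almost every starting reputation in a specified interval. For almost every capacity between 200 and 210, optimal long-run profit lies on an analytic curve, and optimal schedules contain every finite pattern with positive frequency. On a countable dense set of *resonant* capacities, profit falls strictly below the curve. The shortfalls have infinite sum on every subinterval. Hence long-run profit has infinite variation on every subinterval, even when capacity is free. The cause is a time-reversal symmetry of the reputation dynamics.

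**Keywords:** service systems, capacity, advertisement, word-of-mouth, exact overlaps

## 1 Introduction

Customers who are turned away tell other customers. A firm with fixed capacity therefore takes a risk when it advertises: a campaign that fills the system today may lower the fill rate enough to empty it tomorrow.

Dipkaya, Batun and Çavdar [1] model this trade-off as a dynamic program with one state variable and two advertisement levels. When capacity covers the largest possible demand, they show that one switch from high to low advertisement is optimal [1, Proposition 4]. They also give a condition under which the firm settles on the low level [1, Proposition 5].

For the remaining cases, they report computational observations [1, Section 5.2]. Profit appears concave in capacity, the value of information on WoM first falls and then rises with capacity, and policies repeat over long horizons. As theorems, these observations would justify sizing the system by marginal analysis and advertising by a repeating calendar. We examine how far one can go in this direction:

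- Must optimal long-run profit be concave in capacity? If not, must it at least be piecewise continuous, or of bounded variation?
- Must optimal schedules have few switches, or become periodic?
- Must the value of information vary regularly with capacity?

One market answers all of these questions in the negative. It has 1,000 customers, who give full weight to the latest fill rate. We consider capacities in $[200,210]$ and almost any starting reputation in $[0.62,0.74]$.

The firm can fill its capacity indefinitely, but only by steering an unstable reputation with its advertisements. A counting argument gives a lower bound on the frequency of high advertisements, and the bound is attained at almost every capacity. At certain capacities, however, some campaign has exactly the same effect as that campaign run backwards. The firm then has fewer distinct ways to steer and must advertise more. We show that these capacities are dense, and that the resulting losses have infinite sum on every interval. The same conclusions hold whenever four conditions, stated in Section 3, are satisfied.

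Section 2 reviews related work and Section 3 presents the model. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Our model is the constant-capacity model of [1]. Çavdar and Erkip [2] study other operational decisions under WoM. Irregular trajectories are known in related settings. Rump and Stidham [3] find chaos when customers adapt to congestion, and Feichtinger, Ghezzi and Piccardi [4] find it under a fixed advertising rule.

Value functions can also be irregular. Dong, Luo and Ma [5] design one-dimensional decision processes with fractal value functions. Cordiano, He and De Schutter [6] show that a piecewise affine control problem can have a value function with infinitely many pieces. These examples concern dependence on the state. We study the optimal *average* profit as a function of a design parameter, in an existing model whose functional forms we do not choose.

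That an unstable system requires many distinct control sequences is the idea behind data-rate theorems. The closest version to ours is that of Pearson, Hespanha and Liberzon [7], in which one symbol is free and the others are costly. Their designer chooses how symbols are decoded, whereas here the market fixes the effect of each advertisement. Our problem is thus closer to finding an expansion of a number in a non-integer base with few costly digits, as studied by Baker [8] and Dettmann [9].

To attain our bound we use the transversality method of Pollicott and Simon [10] and Solomyak [11], in the form developed by Peres and Solomyak [12] and Simon, Solomyak and Urbański [13]. Appendix D adapts their argument. Pollicott and Simon also give the closest precedent for our main result: a Hausdorff dimension formula that holds for almost every parameter and fails on a dense set. The use of an involution to reverse words in two Möbius maps is classical; see Gilman and Keen [14].

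Our contribution is to identify this symmetry in the WoM dynamics, to show that it creates a dense set of unfavorable capacities, and to prove that their combined effect on optimal profit is infinite on every interval.

## 3 Modeling

### 3.1 Constant Capacity

The firm has capacity $S$ in a market of size $\Lambda$, and we write $s=S/\Lambda$. Let $p$ be the price, $u$ the reservation utility and $m$ the monetary value of reputation, and put $q=(u+p)/m\in(0,1)$.

In period $i$, the firm has reputation $R_i\in[0,1]$ and chooses $A_i\in\{L,H\}$, where $0\le L<H<1$. With advertisement resistance $\alpha>0$, the post-advertisement reputation, demand and profit are

$$x_i=R_i+(1-R_i)A_i^\alpha,\qquad D_i=\Lambda\max\{0,1-q/x_i\},\qquad \pi_i=p\min\{S,D_i\}-cS-c_AA_i .$$

Throughout, the WoM weight of [1] is $w=1$. Thus the next reputation is the fill rate whenever there is demand. With $x^*=q/(1-s)$,

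$$R_{i+1}=\begin{cases}x_i,& x_i\le q,\\ 1,& q<x_i\le x^*,\\ s x_i/(x_i-q),& x_i\ge x^*.\end{cases}\tag{1}$$

The *aware* firm maximizes total profit over $N$ periods. For a given $R_1$, let $\Pi_N(s)$ be the maximum, and define the long-run profit

$$V(s)=\limsup_{N\to\infty}\Pi_N(s)/N .$$

The *naive* firm maximizes each $\pi_i$ separately.

Let $\kappa=c_A(H-L)$. The *loss* of a schedule is $N((p-c)S-c_AL)$ minus its profit. It equals $\kappa$ times the number of high advertisements, plus $p$ times the total unused capacity.

### 3.2 Fragile Markets

Fix all parameters except $s$, which ranges over a compact interval $I$. All intervals of capacities are assumed to have positive length. Our first two conditions are

$$\hat x:=H^\alpha+(1-H^\alpha)\max\Big\{q,\frac{s}{1-q}\Big\}<x^*<1, \tag{F1}$$

$$0<\kappa<\kappa':=\tfrac12\,p\Lambda\,(s-1+q/\hat x).\tag{F2}$$

Call a period *full* if $D_i\ge S$, that is, if $x_i\ge x^*$. Under (F1), a single period that is not full starts a permanent pattern of low demand interrupted by booms. Under (F2), this pattern costs more than advertising.

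**Lemma 1.** *Assume (F1). If a schedule begins with exactly $n$ full periods, of which $j$ use $H$, then its loss is at least $\kappa j+\kappa'(N-n-2)$.*

A full period can be run backwards. On $K=[s/(1-q),1]$, define

$$f_A(R)=\frac{qR/(R-s)-A^\alpha}{1-A^\alpha},\qquad A\in\{L,H\}.$$

In a full period, $R_i=f_{A_i}(R_{i+1})$.

For a word $v=v_1\cdots v_n$ in the letters $L,H$, let $|v|=n$, let $|v|_H$ be its number of $H$'s, and let $\tilde v$ be its reversal. Put $f_v=f_{v_1}\circ\cdots\circ f_{v_n}$ and $K_v=f_v(K)$. The set of infinite schedules beginning with $v$ is $[v]$, the shift is $\sigma$, and $\omega|n$ is the prefix of $\omega$ of length $n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $s$, on the words, or on their lengths.

**Lemma 2.** *Assume (F1) on $I$. There is $\theta\in(0,1)$ such that:*

*(a) The periods covered by an initial word $v$ are all full if and only if $R_1\in K_v$. Moreover $|K_v|\lesssim\theta^{|v|}$, and the intervals $K_{\omega|n}$ decrease to a point $r_s(\omega)$.*

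*(b) The point $r_s(\omega)$ is analytic in $s$. It and its first two $s$-derivatives are jointly continuous in $(s,\omega)$.*

*(c) The function $\psi_s(\omega)=\log|f'_{\omega_1}(r_s(\sigma\omega))|$ is Hölder continuous, and is analytic in $s$ in a Hölder norm. For $R\in K$ and $\omega\in[v]$,*
$$|f_v'(R)|\asymp|K_v|\asymp\exp\sum_{0\le i<|v|}\psi_s(\sigma^i\omega).$$

Both lemmas are proved in Appendix A. The point $r_s(\omega)$ is the only starting reputation from which $\omega$ keeps every period full.

Let $r_+=r_s((LH)^\infty)$ and $r_-=r_s((HL)^\infty)$, so that $r_+=f_L(r_-)$ and $r_-=f_H(r_+)$. Our remaining conditions are

$$f_L(r_+)<f_H(r_-),\tag{F3}$$

$$\omega\in[L],\ \ \tau\in[H],\ \ r_s(\omega)=r_s(\tau)\quad\Longrightarrow\quad \partial_sr_s(\omega)\ne\partial_sr_s(\tau).\tag{F4}$$

Both maps decrease, and $f_H\le f_L$. So (F3) says that $J=[r_-,r_+]$ is the union of the overlapping intervals $f_H(J)$ and $f_L(J)$. It follows that $J$ is the range of $r_s$, which is the set of reputations from which capacity can be filled forever. Condition (F4) is the transversality condition.

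We call the market **fragile on $I$** if (F1)–(F4) hold for every $s\in I$. Section 5 verifies these conditions in examples.

## 4 Analysis

In this section the market is fragile on $I$. "Almost every" refers to Lebesgue measure.

### 4.1 Typical Capacities

Define

$$P_s(t)=\lim_{n\to\infty}\frac1n\log\sum_{|v|=n}|K_v|\,e^{-t|v|_H},\qquad \varphi(s)=\max_{t>0}\frac{-P_s(t)}{t},$$

$$G(s)=(p-c)\Lambda s-c_AL-\kappa\varphi(s).$$

Thus $G$ is the average profit of a firm that is always full and uses $H$ with frequency $\varphi$.

**Lemma 3.** *The maximum is attained at a unique $t_s>0$. The functions $t_s$, $\varphi$ and $G$ are real analytic in $s$, and $0<\varphi<1$. There is a shift-invariant probability measure $\mu_s$ on schedules with $\mu_s[H]=\varphi(s)$ and*

$$\mu_s[v]\asymp|K_v|\exp\big(-t_s(|v|_H-\varphi(s)|v|)\big).\tag{2}$$

*Moreover, for a constant $C$,*

$$\mu_s[vv']\asymp\mu_s[v]\,\mu_s[v'],\qquad \mu_s[v]\lesssim e^{C|v||s-s'|}\mu_{s'}[v].\tag{3}$$

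The proof is in Appendix B.

Two words are *equivalent at $s$* if they have the same length, the same number of $H$'s and the same map $f_v$. We call $s$ **resonant** if two distinct words are equivalent at $s$. A word is *reducible* if it is equivalent to a lexicographically earlier word, with $H$ preceding $L$. We measure the strength of a resonance by

$$d(s)=\sup_{n\ge1}\ \frac1n\sum_{\substack{|v|=n\\ v\text{ reducible at }s}}\mu_s[v].$$

This quantity is positive exactly at resonant capacities.

**Proposition 1.** *There is $\gamma>0$ such that, for every $s\in I$ and almost every $R_1\in J$,*
$$V(s)\le G(s)-\gamma\,d(s).$$

The proof is in Appendix C. The next result shows that $G$ is usually attained.

**Proposition 2.** *For almost every $s\in I$ and almost every $R_1\in J$, we have $\Pi_N(s)/N\to G(s)$. Furthermore, for any choice of optimal $N$-period schedules, the frequency of each word $y$ in them tends to $\mu_s[y]>0$.*

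The proof is in Appendix D. Taking $y=LH$ shows that the number of switches grows linearly in $N$. Since every word has positive frequency, the optimal schedules do not settle into a cycle.

### 4.2 Resonant Capacities

Equality of two Möbius maps ordinarily imposes three equations, so one would not expect to achieve it by varying capacity alone. For a word and its reversal, one equation suffices.

**Lemma 4.** *If $r_s(v^\infty)=r_s(\tilde v^{\,\infty})$, then $v$ and $\tilde v$ are equivalent at $s$.*

This symmetry produces resonances in every interval, and in large numbers.

**Proposition 3.** *The resonant capacities form a countable set, and $\sum_{s\in U}d(s)=\infty$ for every interval $U\subseteq I$. In particular, they are dense in $I$.*

The proofs are in Appendices E and F. We can now state the main result. It uses an interval $Y$ of reputations contained in $J$ for all $s\in I$. By continuity of $r_\pm$, such an interval exists whenever $I$ is short enough.

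**Proposition 4.** *Let the market be fragile on $I$, and let $Y\subseteq J$ for all $s\in I$. For almost every $R_1\in Y$, the following hold.*

*(i) $\Pi_N(s)/N\to G(s)$ for almost every $s\in I$.*

*(ii) At every resonant capacity, $V(s)<G(s)$ and $V$ is discontinuous.*

*(iii) On every interval $U\subseteq I$, the shortfalls $G(s)-V(s)$ at resonant capacities have infinite sum, and $V$ has infinite total variation.*

*(iv) For every interval $U\subseteq I$ and every $M$, there are $\varepsilon>0$ and capacities $s_1^-<s_1<s_1^+<\dots<s_M^-<s_M<s_M^+$ in $U$ such that, for all large $N$ and all $j$,*
$$\Pi_N(s_j)\le\min\{\Pi_N(s_j^-),\Pi_N(s_j^+)\}-\varepsilon N .$$

The proof is in Appendix G. Part (iv) shows that the effect is visible over finite horizons. Every interval contains arbitrarily many valleys whose locations are fixed and whose depths grow linearly with the horizon.

## 5 Examples and Discussion

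### 5.1 An Explicit Market

**Proposition 5.** *(a) The market*

$$\Lambda=1000,\quad p=10,\quad u=1,\quad m=22,\quad \alpha=w=1,\quad L=0,\quad H=0.2,\quad c_A=500,\quad 0\le c\le5 \tag{4}$$

*is fragile for $200\le S\le210$, and one may take $Y=[0.62,0.74]$.*

*(b) Let $w=1$, $L=0$ and $0<q\le 3/5$, and let $I$ be a compact interval in $(0.5q,\,0.64q]$. For all sufficiently small $H^\alpha>0$, the market is fragile on $I$, provided that $c_A$ satisfies (F2).*

The proof is in Appendix H and can be checked by hand.

One resonance of market (4) is easy to exhibit. The maps $f_L$ and $f_H$ have matrices

$$X=\begin{pmatrix}1&0\\2&-2s\end{pmatrix},\qquad Z=\begin{pmatrix}3&2s\\8&-8s\end{pmatrix}.$$

The Cayley–Hamilton theorem gives

$$X^2ZXZ^2-Z^2XZX^2=(\operatorname{tr}X\,\operatorname{tr}Z\,\operatorname{tr}XZ-\det X\det Z)\,(XZ-ZX).$$

Hence the campaigns $LLHLHH$ and $HHLHLL$ are equivalent when

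$$(1-2s)(3-8s)(3+4s+16s^2)=80s^2 .$$

This equation has a root at $S\approx209.2$.

### 5.2 Value of Information

As in [1], the percentage value of information (VoI) is the difference between aware and naive profit, as a percentage of aware profit.

**Proposition 6.** *In market (4), for each $S\in[200,210]$ and almost every $R_1\in Y$, the naive firm's average profit converges to the positive, smooth and concave function*

$$V_0(s)=(5-c)S+5000\Big(1-\frac1{0.4+3.2s}\Big)-50 .$$

*For almost every $R_1\in Y$, the upper limit of the percentage VoI as $N\to\infty$ is discontinuous at every resonant capacity, and has infinite variation on every subinterval of $[200,210]$.*

The proof is in Appendix I.

### 5.3 Managerial Insights

Marginal analysis of capacity has no general guarantee in this model. Even with $c=0$, an arbitrarily small expansion to a resonant capacity can lower long-run profit by a fixed amount.

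A numerical study is unlikely to reveal this. In a fragile market, randomly sampled capacities almost surely have long-run profits on the analytic curve $G$, although the true profit curve has infinite variation.

Finally, an irregular advertisement history need not indicate poor planning. Market (4) is deterministic and stationary, yet its optimal schedules typically contain every pattern.

## 6 Conclusion

The structural results of [1] for constant capacity cannot be extended to all markets, even by allowing a sublinear number of switches or eventual periodicity. The concavity observed in their experiments cannot become a general theorem either, even if it is weakened to piecewise continuity or bounded variation of long-run profit. Our examples do not contradict the propositions of [1].

The symmetry behind the resonances uses $w=1$, and we make no claim for $w<1$ or for random demand. Our results exclude a null set of starting reputations. Individual shortfalls may be small, and we have not computed them. We also do not determine whether $G$ is attained at every non-resonant capacity.

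## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** By (1):

- if $x_i\le q$, then $x_{i+1}\le\hat x$;
- if $q<x_i<x^*$, then $x_{i+1}=1$;
- if $x_i=1$, then $R_{i+1}=s/(1-q)$ and $x_{i+1}\le\hat x$.

Since $\hat x<x^*$, from period $n+2$ onward each $x_i$ is either $1$ or at most $\hat x$, and it is never $1$ twice in succession. So at least $(N-n-2)/2$ periods have $x_i\le\hat x$. Each of them loses revenue of at least $2\kappa'$. ∎

**Lemma 2.** The map $x\mapsto sx/(x-q)$ is a decreasing bijection from $[x^*,1]$ onto $K$. By (F1),

$$f_A(K)=\Big[\frac{x^*-A^\alpha}{1-A^\alpha},\,1\Big]\subset\Big(\frac s{1-q},\,1\Big].$$

The first assertion of (a) and the nesting of the intervals follow by induction. Since $f_A$ equals $1$ only at the left endpoint of $K$, every composition of two maps sends $K$ into its interior.

Fix $s_0\in I$, and let $\mathbb D$ be the open complex disc with diameter $K$ at $s_0$. A real Möbius map with no pole in $K$ sends this disc to the disc whose diameter is the image of $K$. Hence the four compositions of length two map $\overline{\mathbb D}$ into a compact subset of $\mathbb D$. This remains true, uniformly, for complex $s$ near $s_0$. By the Schwarz–Pick lemma, these compositions are uniform contractions of the hyperbolic metric of $\mathbb D$.

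It follows that $f_{\omega|2n}$ converges exponentially fast to a constant $r_s(\omega)$, uniformly in $\omega$ and in such $s$. The limit is holomorphic in $s$, and it changes by $O(\theta^n)$ when $\omega$ is changed after position $n$. Cauchy's estimates and compactness of $I$ now give the rest of (a), part (b), and the stated regularity of

$$\psi_s(\omega)=\log\frac{qs}{(1-\omega_1^\alpha)\,(r_s(\sigma\omega)-s)^2}.$$

Finally, $\log|f_A'|$ is Lipschitz on $K$. The chain rule and the convergence of $\sum\theta^i$ give the comparisons in (c). ∎

## Appendix B. Proof of Lemma 3

We use the following standard facts [15, Chapter 1], [16, Chapters 3 and 4]. A Hölder function $\chi$ on the full shift has a pressure $\mathcal P(\chi)$ and an ergodic invariant Gibbs measure $\mu$, with

$$\mu[\omega|n]\asymp\exp\Big(\sum_{i<n}\chi(\sigma^i\omega)-n\mathcal P(\chi)\Big),\qquad \mathcal P(\chi)=\operatorname{Ent}(\mu)+\int\chi\,d\mu .$$

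Here $\operatorname{Ent}$ is entropy, and the constants are uniform on bounded sets of Hölder functions. Pressure is real analytic. Its derivative in a direction $\chi_1$ is $\int\chi_1\,d\mu$. Its second derivative in that direction is positive unless $\chi_1$ has the same average on all periodic orbits.

By Lemma 2(c), $P_s(t)=\mathcal P(\psi_s-t\mathbf 1_{[H]})$. Let $\mu^t$ be the corresponding Gibbs measure. Then $P_s'(t)=-\mu^t[H]$ and $P_s''>0$. Put

$$E(t)=P_s(t)-tP_s'(t)=\operatorname{Ent}(\mu^t)+\int\psi_s\,d\mu^t ,$$

so that $E'(t)=-tP_s''(t)<0$ for $t>0$.

Let $O=f_L(J)\cap f_H(J)$, which has positive length by (F3). By Lemma 2(c), there is $\delta>0$ such that every word $v$ satisfies

$$|f_{vL}(J)|+|f_{vH}(J)|=|f_v(J)|+|f_v(O)|\ge(1+\delta)|f_v(J)|.$$

Hence $E(0)=P_s(0)>0$.

The convex decreasing function $P_s$ is bounded below by $\psi_s(L^\infty)$. So $\mu^t[H]\to0$ as $t\to\infty$, and therefore $\operatorname{Ent}(\mu^t)\to0$. Also $\int\psi_s\,d\mu^t\le\log\theta<0$ by Lemma 2. Thus $E$ is eventually negative.

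Consequently $E$ has a unique positive zero $t_s$, which is analytic in $s$ by the implicit function theorem. The derivative of $-P_s(t)/t$ is $E(t)/t^2$, so $t_s$ is the unique maximizer. Set $\mu_s=\mu^{t_s}$. Then $\varphi(s)=\mu_s[H]\in(0,1)$ and $P_s(t_s)=-t_s\varphi(s)$, which gives (2).

The first relation in (3) follows from $|K_{vv'}|\asymp|K_v||K_{v'}|$. The second holds because $\psi_s$, $t_s$ and $\varphi(s)$ are Lipschitz in $s$. ∎

## Appendix C. Proof of Proposition 1

For a set $W$ of words of equal length, write $\mu_s(W)=\sum_{v\in W}\mu_s[v]$. If these words have length $N$, then (2) gives, for every real $\rho$,

$$\sum_{v\in W,\ |v|_H\le\rho N}|K_v|\ \lesssim\ e^{t_s(\rho-\varphi(s))N}\,\mu_s(W).\tag{5}$$

Fix $n$, and let $W_n$ be the set of reducible words of length $n$. By (3), there is a constant $\delta\in(0,1]$ such that, given any prefix, the next $n$ letters lie in $W_n$ with probability at least $\delta\mu_s(W_n)$. Put $b=\delta\mu_s(W_n)/n$.

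A word containing a reducible word is itself reducible. So the irreducible words of length $N$ have total measure at most

$$(1-\delta\mu_s(W_n))^{\lfloor N/n\rfloor}\le e^{1-bN}.$$

Let $\rho<\varphi(s)+b/t_s$. For the irreducible words, the right side of (5) is then summable in $N$. Every word is equivalent to an irreducible word, with the same interval and the same number of $H$'s. By the Borel–Cantelli lemma, for almost every $R_1$ there is $C_0$ such that

$$R_1\in K_v\quad\Longrightarrow\quad|v|_H\ge\rho|v|-C_0.\tag{6}$$

If $R_1\in J$, it lies in $K_v$ for arbitrarily long words, so $\rho\le1$. By Lemma 1 and $\kappa'>\kappa$, every $N$-period schedule then has loss at least $\kappa\rho N-O(1)$.

Let $\rho$ increase to $\varphi(s)+b/t_s$ along a sequence, and take the supremum over $n$. This proves the proposition with $\gamma=\kappa\delta/\max_I t_s$. ∎

## Appendix D. Proof of Proposition 2

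*Step 1: a transversality estimate.* For $\omega\in[L]$ and $\tau\in[H]$, put $\Delta(s)=r_s(\omega)-r_s(\tau)$. By (F4), Lemma 2(b) and compactness, $|\Delta|+|\Delta'|\ge\delta$ for a uniform $\delta>0$.

Partition $I$ into finitely many intervals on which every such $\Delta$ and $\Delta'$ vary by less than $\delta/4$. On each piece, either $|\Delta|\ge\delta/4$ throughout or $|\Delta'|\ge\delta/4$ throughout. Hence

$$\operatorname{Leb}\{s\in I:|\Delta(s)|\le\xi\}\lesssim\xi\qquad(\xi>0).\tag{7}$$

*Step 2: a set of inexpensive schedules.* Fix $s_0\in I$ and $\varepsilon>0$, and write $K_v^0$ for $K_v$ at $s_0$. In the notation of Appendix B at $s_0$, choose $0<t<t_{s_0}$ with $\mu^t[H]<\varphi(s_0)+\varepsilon$. Put $\eta=E(t)/4>0$.

By the ergodic theorem, $\mu^t$-almost every $\omega$ has $H$-frequency $\mu^t[H]$. For such $\omega$, the Gibbs property gives

$$\frac1n\log\frac{\mu^t[\omega|n]}{|K^0_{\omega|n}|}\to-4\eta .$$

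We can therefore restrict $\mu^t$ to a set of such schedules, of positive measure, so that the restriction $\nu$ satisfies

$$\nu[v]\lesssim e^{-3\eta|v|}|K_v^0|\quad\text{for all }v.$$

In particular, $\nu$ has no atoms. By Lemmas 2(c) and 3, there is a neighborhood $U$ of $s_0$ in $I$ on which $|f_v'|\gtrsim e^{-\eta|v|}|K_v^0|$ and $\varphi(s_0)<\varphi(s)+\varepsilon$.

*Step 3: these schedules serve a set of positive length.* Classify pairs $(\omega,\tau)$ by their longest common prefix $v$, and apply (7) to the tails. This gives

$$\int_U(\nu\times\nu)\{|r_s(\omega)-r_s(\tau)|\le\xi\}\,ds\ \lesssim\ \xi\sum_v\frac{e^{\eta|v|}\nu[v]^2}{|K_v^0|}\ \lesssim\ \xi\sum_{n\ge0}e^{-2\eta n}.$$

Let $\nu_s$ be the image of $\nu$ under $r_s$. By Fatou's lemma, for almost every $s\in U$,

$$\liminf_{\xi\to0}\ \nu_s([R-\xi,R+\xi])/\xi<\infty\quad\text{for }\nu_s\text{-almost every }R.$$

A finite measure with this property is absolutely continuous [17, Theorem 2.12]. Hence the set

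$$T=\Big\{r_s(\omega):\ \limsup_n\ \frac{|(\omega|n)|_H}{n}\le\varphi(s)+2\varepsilon\Big\}$$

has positive Lebesgue measure. It is measurable because it is a continuous image of a Borel set.

*Step 4: from positive to full measure.* We have $f_v(T)\subseteq T$ for every $v$. By Lemma 2(c), $T$ therefore occupies at least a fixed positive fraction of each interval $f_v(J)$. Every point of $J$ lies in arbitrarily short intervals of this form. So $J\setminus T$ has no density point and is null.

From $R_1\in T$, the corresponding schedule keeps every period full, so $\liminf\Pi_N(s)/N\ge G(s)-2\kappa\varepsilon$. Cover $I$ by finitely many neighborhoods $U$, and let $\varepsilon\to0$ along a sequence. Together with Proposition 1, this proves the convergence.

*Step 5: frequencies of words.* Let $v$ be the initial run of full periods of an optimal $N$-period schedule, and let $n=|v|$. The optimal loss is $\kappa\varphi(s)N+o(N)$, so Lemma 1 gives

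$$\kappa|v|_H+\kappa'(N-n)\le\kappa\varphi(s)N+o(N).$$

For almost every $R_1$, (6) holds for all rational $\rho<\varphi(s)$. Since $\kappa'>\kappa$, it follows that $n/N\to1$ and $|v|_H/n\to\varphi(s)$.

Fix a word $y$ and $\varepsilon>0$. Let $W$ be the set of words of length $n$ in which the frequency of $y$ differs from $\mu_s[y]$ by more than $\varepsilon$. By the facts in Appendix B, for each small real $z$,

$$\int\exp\Big(z\sum_{i<n}\mathbf 1_{[y]}\circ\sigma^i\Big)\,d\mu_s\lesssim\exp\big(n(z\mu_s[y]+O(z^2))\big).$$

Chernoff's bound gives $\mu_s(W)\lesssim e^{-bn}$ for some $b>0$.

Apply (5) with $\rho=\varphi(s)+b/(2t_s)$, and then the Borel–Cantelli lemma. For almost every $R_1$, we obtain $v\notin W$ for all large $N$. Countably many choices of $y$ and $\varepsilon$ complete the proof. ∎

## Appendix E. Proof of Lemma 4

Use the coordinate $z=1-R$, and put $\zeta=1-q-s>0$. In this coordinate,

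$$f_A(z)=\frac{\zeta-(1-q)z}{(1-A^\alpha)(1-s-z)}=j_A(\iota(z)),$$

where

$$j_A(z)=\frac{\zeta}{(1-A^\alpha)z},\qquad \iota(z)=\frac{\zeta(1-s-z)}{\zeta-(1-q)z}.$$

The map $j_A$ is an involution. So is $\iota$, since its matrix has trace zero and determinant $\zeta qs\neq0$. Hence $\iota f_A\iota=f_A^{-1}$. The same $\iota$ serves both advertisement levels, so

$$f_{\tilde v}=\iota\,f_v^{-1}\,\iota .$$

By Lemma 2, the Möbius map $f_v$ has an attracting fixed point $z_1=1-r_s(v^\infty)$. It therefore has a repelling fixed point $z_2$ on the projective line. By the last identity, $f_{\tilde v}$ has attracting fixed point $\iota(z_2)$, with multiplier $f_v'(z_1)$, and repelling fixed point $\iota(z_1)$.

The hypothesis says that $\iota(z_2)=z_1$. Then also $\iota(z_1)=z_2$. The two maps have the same fixed points and the same multipliers, so they are equal. Reversal preserves both length and number of $H$'s. ∎

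## Appendix F. Proof of Proposition 3

Let $v\ne v'$ have equal length. If $f_v=f_{v'}$ at $s$, we may cancel their common prefix, so assume that their first letters differ. Then $s$ is a zero of $r_s(vL^\infty)-r_s(v'L^\infty)$, and these zeros are isolated by (F4). This proves countability.

For the divergence, we show that a word made of $2M$ blocks is typically reducible at nearly $M^2$ different capacities. The definition of $d$ divides only by the length of the word, which will be nearly linear in $M$.

*Step 1: non-concentration.* Let $\nu$ be either $\mu_s$ or its reversal, defined by $\tilde\mu_s[v]=\mu_s[\tilde v]$. The reversal is a probability measure by shift invariance, and both measures satisfy the first relation in (3).

Choose $\ell$ so that $K_{(LH)^\ell}$ and $K_{(HL)^\ell}$ are a positive distance apart, uniformly in $s$. For any $v$, the intervals $K_{v(LH)^\ell}$ and $K_{v(HL)^\ell}$ are then at distance $\gtrsim e^{-C|v|}$.

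Let $Q$ be an interval. While this distance exceeds $|Q|$, one of the two intervals misses $Q$, and the corresponding continuation has conditional probability bounded below. Applying this at prefix lengths $0,2\ell,4\ell,\dots$ gives $\nu(r_s^{-1}Q)\lesssim|Q|^{\beta_0}$ for some $\beta_0\in(0,1]$. Define $\beta>0$ by $e^{-\beta}=\theta^{\beta_0}$. Then $\theta\le e^{-\beta}$, and

$$|Q|\lesssim\theta^k\quad\Longrightarrow\quad\nu(r_s^{-1}Q)\lesssim e^{-\beta k}.\tag{8}$$

*Step 2: a supply of resonances.* Fix an interior point $s_0$ of $U$. We may replace $U$ by a smaller closed interval around $s_0$. By (3), we may thus assume that

$$\mu_s[v]\gtrsim e^{-\beta|v|/12}\mu_{s_0}[v]\qquad(s\in U).\tag{9}$$

By (F3), there are $\omega^0\in[L]$ and $\tau^0\in[H]$ with $r_{s_0}(\omega^0)=r_{s_0}(\tau^0)$. By (F4) and Lemma 2(b), after shrinking $U$ again we can choose nonempty prefixes $a^0$ of $\omega^0$ and $b^0$ of $\tau^0$ with the following property. For all $\omega\in[a^0]$ and $\tau\in[b^0]$, the function $r_s(\omega)-r_s(\tau)$ changes sign on $U$, and its derivative is uniformly bounded away from zero there.

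Denote its unique zero by $s(\omega,\tau)$. By Lemma 2(a), changing $\omega$ and $\tau$ after position $k$ moves this zero by $O(\theta^k)$.

Let $k$ be large. For words $a,b$ of length $k$ extending $a^0,b^0$, put $s_{ab}=s(aL^\infty,bL^\infty)$. If $v$ begins with $a$ and ends with $\tilde b$, put $s_v=s(v^\infty,\tilde v^{\,\infty})$. Then

$$|s_v-s_{ab}|\lesssim\theta^k.\tag{10}$$

By Lemma 4, $v$ and $\tilde v$ are equivalent at $s_v$. Since $v$ begins with $L$ and $\tilde v$ begins with $H$, every word containing $v$ is reducible at $s_v$.

*Step 3: counting.* Let $M=\lfloor e^{\beta k/3}\rfloor$ and $n=2Mk$. Write each word of length $n$ in blocks of length $k$ as

$$B=a_1\cdots a_M\,\tilde b_M\cdots\tilde b_1 .$$

Call $(i,j)$ *admissible* for $B$ if $a_i$ extends $a^0$ and $b_j$ extends $b^0$. In that case $B$ is reducible at the capacity $s_{ij}(B)=s_v$, where $v=a_i\cdots a_M\tilde b_M\cdots\tilde b_j$.

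Call an admissible pair *isolated* if no other admissible pair for $B$ gives the same capacity. By the definition of $d$,

$$n\sum_{s\in U}d(s)\ \ge\ \sum_{i,j}\ \sum_{B:\,(i,j)\text{ isolated}}\mu_{s_{ij}(B)}[B].\tag{11}$$

Fix $i,j$ and words $a,b$ as in Step 2, and write $s'=s_{ab}$. Let $\mathcal B$ be the set of words $B$ with $a_i=a$ and $b_j=b$. Since $n\theta^k$ is bounded, (3) and (10) give

$$\mu_{s_{ij}(B)}[B]\gtrsim\mu_{s'}[B]\qquad(B\in\mathcal B).$$

By (3), after summing over the intervening letters, the joint law of any four or fewer blocks is comparable to the product of their laws. In particular, $\mu_{s'}(\mathcal B)\asymp\mu_{s'}[a]\,\mu_{s'}[\tilde b]$.

Suppose that $B\in\mathcal B$ has another admissible pair $(i',j')$ with the same capacity. By (10), $|s_{a_{i'}b_{j'}}-s'|\lesssim\theta^k$, and hence

$$|r_{s'}(a_{i'}L^\infty)-r_{s'}(b_{j'}L^\infty)|\lesssim\theta^k .$$

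If $i'\ne i$, condition also on $b_{j'}$ and apply (8) to $a_{i'}$, with $\nu=\mu_{s'}$. If $i'=i$, then $j'\ne j$, and we apply (8) to $b_{j'}$, with $\nu=\tilde\mu_{s'}$. In both cases, the event has $\mu_{s'}$-probability $\lesssim e^{-\beta k}$ conditional on $\mathcal B$.

There are fewer than $M^2$ other pairs, and $M^2e^{-\beta k}\to0$. So for large $k$, the pair $(i,j)$ is isolated with conditional probability at least $1/2$. Now (11) and (9) give

$$n\sum_{s\in U}d(s)\ \gtrsim\ M^2\sum_{a,b}\mu_{s_{ab}}[a]\,\mu_{s_{ab}}[\tilde b]\ \gtrsim\ M^2e^{-\beta k/6}\,\mu_{s_0}[a^0]\,\tilde\mu_{s_0}[b^0].$$

The constants do not depend on $k$. Dividing by $n=2Mk$ yields

$$\sum_{s\in U}d(s)\gtrsim e^{\beta k/6}/k .$$

Letting $k\to\infty$ completes the proof. ∎

## Appendix G. Proof of Proposition 4

The function $\Pi_N$ is Borel in $(s,R_1)$, so (i) follows from Proposition 2 and Fubini's theorem.

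There are only countably many resonant capacities. Hence, for almost every $R_1\in Y$, Proposition 1 holds at all of them simultaneously. This gives the strict inequality in (ii). With Proposition 3, it also gives the infinite sum in (iii).

The capacities in (i) are dense and $G$ is continuous, so $V$ is discontinuous at each resonant capacity.

Finally, take resonant capacities $s_1<\dots<s_M$ in the interior of $U$. Choose $s_j^-<s_j<s_j^+$ from the set in (i), close enough that the triples do not interlace and

$$G(s_j^\pm)-V(s_j)>\tfrac12\big(G(s_j)-V(s_j)\big).$$

Since $\Pi_N(s_j^\pm)/N\to G(s_j^\pm)$, this proves (iv). It also shows that the variation of $V$ on $U$ is at least $\sum_j(G(s_j)-V(s_j))$, which can be made arbitrarily large. ∎

## Appendix H. Proof of Proposition 5

**Part (a).** Here $q=1/2$ and $0.2\le s\le0.21$. We have $\hat x=0.6<0.625\le x^*<0.633$ and $\kappa=100<5000(s-1/6)=\kappa'$. So (F1) and (F2) hold.

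*Condition (F3).* With $z=R-s$,

$$f_L=\frac12+\frac{s}{2z},\qquad f_H=\frac38+\frac{5s}{8z},\qquad f_{HL}=\frac38+\frac{5sz}{4((1-2s)z+s)}.\tag{12}$$

The fixed-point equation of $f_{HL}$ is

$$F(z):=4(z+s-\tfrac38)((1-2s)z+s)-5sz=0.$$

For $0.2\le s\le0.21$,

$$F(0.4)=0.8s^2-0.38s+0.04<0,\qquad F(0.404)=0.768s^2-0.381728s+0.046864>0 .$$

The only fixed point in $K$ is $r_-$. Hence

$$s+0.4<r_-<s+0.404,\qquad 0.5+s/0.808<r_+<0.5+1.25s.$$

In particular, $[0.62,0.74]\subset J$. Since $f_H=(5f_L-1)/4$,

$$f_L(r_+)=\frac{4r_-+1}5<0.5232+0.8s<0.375+1.547s<\frac{5r_+-1}4=f_H(r_-).$$

This is (F3). The same bounds give

$$f_L(J)\subset[0.52+0.8s,\ 0.7625]\subset[0.68,\,0.7625],\qquad f_H(J)\subset[0.6,\,0.704].\tag{13}$$

*Condition (F4).* For a schedule $\omega$, let $R_i=r_s(\sigma^{i-1}\omega)$ and $y_i=1-s\,\partial_sR_i/R_i$. The map $f_A$ depends on $R$ and $s$ only through $R/s$. Differentiating $R_i=f_{\omega_i}(R_{i+1})$ therefore gives

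$$y_i=1-e_{\omega_i}(R_i)\,y_{i+1},\qquad e_L(R)=2R-1,\qquad e_H(R)=\frac{(1+4R)(8R-3)}{20R}.$$

Both $e_L$ and $e_H$ increase, so by (13) every coefficient $e_{\omega_i}(R_i)$ lies in $[0.36,0.72]$. For such $e$, the contraction $y\mapsto1-ey$ preserves $[0.37,0.87]$. The $y_i$ are bounded by Lemma 2(b), so they all lie in this interval.

Suppose that $r_s(\omega)=r_s(\tau)=R$, with $\omega\in[L]$ and $\tau\in[H]$. Then $0.52+0.8s\le R\le0.704$. The second reputation along $\tau$ is

$$s+\frac{5s}{8R-3}\le s+\frac{5s}{1.16+6.4s}<0.63 .$$

By (13), $\tau_2=H$. Since $e_H(0.63)<0.57$, we get $y_2(\tau)\ge1-0.57\cdot0.87>0.504$.

The ratio

$$\frac{e_H(R)}{e_L(R)}=\frac15\Big(1+\frac1{4R}\Big)\Big(4+\frac1{2R-1}\Big)$$

decreases in $R$ and exceeds $1.74$ at $R=0.704$. As $1.74\cdot0.504>0.87$,

$$\frac sR\,\partial_sr_s(\tau)=e_H(R)\,y_2(\tau)>0.87\,e_L(R)\ge e_L(R)\,y_2(\omega)=\frac sR\,\partial_sr_s(\omega).$$

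This proves (F4).

**Part (b).** Put $h=H^\alpha$, $\lambda=s/q$ and $\zeta=1-q-s>0$. Condition (F1) holds at $h=0$, because $q(1-q)-s(1-s)=(q-s)\zeta>0$. It therefore holds for small $h$.

At $h=0$, both maps fix $q+s$ with slope $-\lambda$, and $\partial_hf_H=-\zeta$ at that point. The argument of Lemma 2 applies jointly in $(s,h)$ near $h=0$. Thus, for $\omega\in[L]$ and $\tau\in[H]$,

$$r_s(\omega)-r_s(\tau)=h\zeta\,\Phi(\lambda)+O(h^2),\qquad \Phi(\lambda)=\sum_{i\ge0}\big(\mathbf 1_{\tau_{i+1}=H}-\mathbf 1_{\omega_{i+1}=H}\big)(-\lambda)^i .$$

The error and its $s$-derivative are $O(h^2)$ uniformly.

For $\omega=L(LH)^\infty$ and $\tau=H(HL)^\infty$, we have $\Phi=(1-2\lambda)/(1-\lambda)<0$. This gives (F3) for small $h$.

In general, $\Phi$ has constant term $1$ and coefficients in $\{0,\pm1\}$. As in [11, 12], such a series has no double zero in our range. Indeed, for $\lambda\le0.64$,

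$$3\Phi-\lambda\Phi'\ge3-2\lambda-\lambda^2-\frac{\lambda^4}{(1-\lambda)^2}>0.01 .$$

This gives (F4) for small $h$. ∎

## Appendix I. Proof of Proposition 6

The naive firm uses $H$ only if $R_i<x^*<0.633$, because otherwise $L$ already fills capacity. If such a period is full, then $x_i<0.7064$ and $R_{i+1}>0.68$, so the next choice is $L$.

A naive schedule that is always full is therefore a concatenation of the words $L$ and $HL$. By (12), $|f_L'|<0.66$ and $|f_{HL}'|<0.29$ on $J$. The corresponding starting reputations are thus covered, for every $k$, by intervals of total length at most $0.95^k|J|$. They form a null set.

So for almost every $R_1\in Y$, some period is not full. Reputation never falls below $2s\ge0.4$, so choosing $H$ always yields revenue above $380$, at a cost of $100$. Hence the naive firm never has zero demand, and a period that is not full is followed by reputation $1$.

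From then on, the firm alternates between two periods:

- at reputation $1$, it chooses $L$ and sells $S$;
- at reputation $2s$, it chooses $H$ and sells $1000(1-1/(0.4+3.2s))$.

Averaging the two profits gives $V_0$, which exceeds $140$.

By Fubini's theorem, for almost every $R_1\in Y$ this limit holds at almost every capacity and at every resonant capacity. At these capacities, the upper limit of the percentage VoI is $100(1-V_0/V)$, and $900\le V\le2100$. By Proposition 4, it equals the continuous function $100(1-V_0/G)$ almost everywhere. At each resonant capacity, it falls below that function by an amount $\gtrsim G-V$. The argument of Appendix G now gives the discontinuities and the infinite variation. ∎
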